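# Identifying Outlier Arms with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm of a multi-armed bandit is an outlier if its expected reward exceeds the mean of all expected rewards by more than $k$ standard deviations. Existing guarantees for finding these arms measure noise by the range of the rewards. We give an algorithm whose cost is governed by the unknown variance of each arm, both for classifying arms and for learning the threshold. For fixed $k$, its bound is never worse than the earlier ones up to logarithmic factors, and it can be polynomially smaller. It is optimal up to such factors on every Bernoulli instance with threshold at most $1/2$ and enough arms. For general bounded rewards, the bound contains two terms that pay for discovering where to sample. We prove that both are necessary in the minimax sense.

## 1 Introduction

In a multi-armed bandit, a learner collects noisy observations from $n$ sources and decides after each one where to look next. Pure exploration asks it to answer a question about these sources with few observations. Zhuang, Wang and Wang [1] introduced the question of which arms lie above the $k$-sigma threshold $\theta=\mu+k\sigma$, where $\mu$ and $\sigma$ are the mean and standard deviation of the expected rewards.

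Let $\Delta_i$ be the distance from arm $i$ to $\theta$, let $\Delta=\min_i\Delta_i$, and let $H_2=\sum_i\Delta_i^{-2}$. For fixed $k$, and omitting logarithms, the bound for the Weighted Round-Robin algorithm (WRR) of [1] has order $n/\Delta^2$. Adaptive Double Exploration (ADE) [2] achieves $H_2+1/(\sigma\Delta)^2$. Both treat every arm as maximally noisy.

Consider, for example, an operator looking for servers with unusually high failure rates. Failures are rare, so one test has variance far below the square of its range. The operator should pay for the noise that is actually present. The experiments in [1] do use variance-sensitive intervals, but only as a heuristic.

A guarantee faces two difficulties. First, the best way to learn $\theta$ depends on each arm's variance and on its influence on $\theta$, and learning these for all arms can cost more than the whole task. Second, $\theta$ is nonlinear, so errors of individual arms accumulate as bias in a plug-in estimate.

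Our contributions are as follows.

- We give an algorithm for arbitrary bounded rewards, with a variance-dependent bound that is explicit in $n$ and $k$ (Theorems 1 and 2).
- We prove lower bounds for individual instances (Theorem 3). For Bernoulli arms with $\theta\le1/2$ and fixed $k$, the complexity is $\theta H_2\log(1/\delta)$ up to logarithmic factors.
- We prove that the remaining two terms of the upper bound are minimax optimal for fixed $k$ (Theorem 4). They can exceed all other terms by a factor of order $n^{1/3}$.

## 2 Related Work

**Multi-armed bandit.** With a known threshold, the task is the thresholding bandit problem [7], which has variance-sensitive algorithms [8]. Lu, Tao and Zhang [6] obtain the complexity $\sum_i(v_i/\Delta_i^2+1/\Delta_i)$ for best arm identification, where $v_i$ is the reward variance. The same expression is our cost of classifying arms. Change of measure [14] gives lower bounds that are often sharp as $\delta\to0$ [16] but can be loose at moderate confidence [17].

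**Outlier detection.** The closest works are [1] and [2]. From [2] we take the separation of threshold sampling from arm elimination, the use of a random arm, and the use of products of independent observations to estimate squares. Zhu, Katariya and Nowak [3] and Ban and He [4] study other definitions of an outlier arm.

**Estimating functions of the means.** Sampling in proportion to weight times standard deviation is Neyman allocation [9]. Carpentier and Munos [10] study the regret of learning it for a linear function, and find a cube-root dependence on the number of strata. Baharav et al. [5] learn it for separable functions with Lipschitz gradient, and our term $X$ below has the form of their leading term. Their algorithm starts with a budget of order $n^2/\varepsilon$ times the Lipschitz constant. Even with the local curvature of $\theta$ in place of that constant, this is $nk/(\sigma\varepsilon)$, a cost we need to avoid.

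Our residual estimator uses randomized multilevel sampling, as in Rhee and Glynn [12]. Abandoning most arms early, and proving hardness with a random mixture of two arm types, are ideas used by Lee and Valiant [11] for counting biased coins.

## 3 Problem Definition

**Multi-armed bandit.** There are $n\ge3$ arms. Arm $i$ yields independent rewards in $[0,1]$ with unknown mean $y_i$ and unknown variance $v_i=s_i^2$. Any other bounded range can be rescaled. Write $\bar v=\frac1n\sum_iv_i$.

**Problem definition.** Let
$$\mu=\frac1n\sum_iy_i,\qquad \sigma^2=\frac1n\sum_i(y_i-\mu)^2,\qquad \theta=\mu+k\sigma,\qquad \Omega=\{i:y_i>\theta\}.$$
We assume $1\le k\le\sqrt n$; for larger $k$ there are no outliers. An algorithm is *$\delta$-correct* if, on every instance, it stops with an answer other than $\Omega$ with probability at most $\delta$. Its number of pulls is $T$. All cost bounds assume $\Delta>0$.

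Put $\kappa=\sqrt{1+k^2}$. Then $0\le\theta\le\kappa$. Also $\frac1n\sum_i\Delta_i^2=\kappa^2\sigma^2$, so $\Delta\le\kappa\sigma$.

**Complexity measures.** Define
$$\lambda=\frac{k}{n\sigma},\qquad c_*=\mu-\frac\sigma k,\qquad w_i=\frac{\partial\theta}{\partial y_i}=\lambda(y_i-c_*),$$
$$A=\sum_i|w_i|s_i,\qquad B=\sum_i(|w_i|+\lambda v_i).$$
Since $\sum_iw_i=1$ and $\sum_iw_i^2=\kappa^2/n$,
$$A^2\le\kappa^2\bar v,\qquad 1+k\bar v/\sigma\le B\le\kappa+k\bar v/\sigma.\tag{1}$$
Our bounds use
$$H=\sum_i\Big(\frac{v_i}{\Delta_i^2}+\frac1{\Delta_i}\Big),\qquad X=\frac{A^2}{\Delta^2},\qquad Y=\frac B\Delta,\qquad Z=\sqrt{\frac{nk}{\sigma\Delta}},$$
and the *search cost*
$$S(L)=(nXY^2L^2)^{1/3}+(nL)^{1/4}Z.$$
Here $H$ pays for classification against a known threshold, and $X$ pays for estimating the linearization of $\theta$ under Neyman allocation. The terms $Y$ and $Z$ account for rare rewards and for curvature.

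The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants unless stated otherwise.

## 4 Algorithms

### 4.1 Variance-Adaptive Elimination Algorithm

The algorithm uses two subroutines, given in Section 4.2. $\mathrm{Mean}(\xi,\rho)$ estimates the expectation of a bounded variable $\xi$ within $\rho$. $\mathrm{Squares}(c,\eta)$ estimates $\sum_i(y_i-c)^2$ within $C_1\eta$, where $C_1$ is an absolute constant.

**Confidence intervals.** For any $\hat\mu$ and any $u>0$, put $c=\hat\mu-u/k$. Expanding the square gives
$$F:=c+\frac{\kappa^2u}{2k}+\frac{k}{2nu}\sum_i(y_i-c)^2=\theta+\frac{k}{2u}\big[(\sigma-u)^2+(\mu-\hat\mu)^2\big].\tag{2}$$
So one sum of squares turns rough values of $\mu$ and $\sigma$ into a better upper bound on $\theta$. We iterate this step, as in Heron's method for square roots.

**Active arms.** An arm is active until it is classified. Afterwards it is pulled only to learn the threshold. Below, $\xi_0$ is the reward of a uniformly random arm, and $C_0$ is a large absolute constant.

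---

**Algorithm 1: Variance-Adaptive Elimination**

Start with $\bar\theta=\kappa$ and all arms active. For $r=1,2,\dots$, while some arm is active:

1. Set $\varepsilon=\kappa(3/4)^{r-1}$. All calls in this round use the confidence level $L_r=\log(C_0nr^3/\delta)$.
2. For $\rho=\frac12,\frac14,\dots$, set $\hat\mu=\mathrm{Mean}(\xi_0,\rho)-2\rho$ and $u=(\bar\theta-\hat\mu)/k$, until $576k\rho^2\le u\varepsilon$.
3. Set $c=\hat\mu-u/k$ and $\eta=nu\varepsilon/(8C_1k)$. Update
$$\bar\theta\leftarrow c+\frac{\kappa^2u}{2k}+\frac{k}{2nu}\,\mathrm{Squares}(c,\eta)+\frac\varepsilon{16}.$$
4. For each active arm, compute $\mathrm{Mean}(\text{arm},\varepsilon)$. Classify the arm as an outlier if the result exceeds $\bar\theta+\varepsilon$, and as normal if it is below $\bar\theta-2\varepsilon$.

Return the arms classified as outliers.

---

**Theoretical results.**

**Theorem 1 (Correctness).** *Algorithm 1 is $\delta$-correct.*

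**Theorem 2.** *Let $L=\log\big(\frac n\delta\log\frac{e\kappa}\Delta\big)$. With probability at least $1-\delta$, Algorithm 1 returns $\Omega$ and*
$$T\le C(H+X)L+C\log^3n\,\big[(n+Y+Z)L+S(L)\big].\tag{3}$$

A weaker but shorter form is often enough.

**Corollary 1.** *With probability at least $1-\delta$, and with constants depending only on $k$,*
$$T\lesssim\big[H+(\bar v+\sigma)H_2\big]L\log^3n\lesssim\theta H_2\,L\log^3n.$$

**Theoretical comparison with WRR and ADE.** The complexity in Theorem 3 of [1] is at least $n/\Delta^2\ge H_2$ for every choice of its weight. The complexity in Theorem 2 of [2] is $H_2+\max\{1,k^2/\sigma^2\}/\Delta^2$. Since $\theta\le\kappa$, Corollary 1 is at least as good as both for fixed $k$, apart from the factor $\log^3n$. Alternating pulls with either algorithm, each run at error $\delta/2$, attains the smaller bound up to a constant.

The table shows the gain for fixed $k$ and $\delta$, omitting logarithms.

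| Instances | WRR bound | ADE bound | $H_2$ | Theorem 2 |
|---|---|---|---|---|
| Bernoulli, $\theta\asymp\sigma\asymp p$ small, one gap $p/\sqrt n$, other gaps $\asymp p$ | $n^2/p^2$ | $n/p^4$ | $n/p^2$ | $n/p$ |
| $\sigma\asymp1$, $\Delta\asymp1/n$, $H\lesssim n$, $A^2\lesssim n^{-1}$ | $n^3$ | $n^2$ | $n^2$ | $n^{4/3}$ |
| The same, with $A^2\lesssim n^{-3/2}$ | $n^3$ | $n^2$ | $n^2$ | $n^{5/4}$ |

Section 5 shows that no entry in the last column can be improved. A lower bound of order $H_2\log(H_2/\delta)$ was conjectured in [1]. The first row shows that it cannot hold instance by instance, even for Bernoulli arms.

### 4.2 Confidence Interval Instantiation

Fix a confidence level $L\ge\log n$. Every step below uses fresh samples, and sample variances have the unbiased normalization.

**A single mean.** This subroutine is standard; see [15, 6]. Let $\xi$ lie in a known interval of length $R$. If $\rho\ge R$, return any point of that interval. Otherwise compute the sample standard deviation $\hat s$ of $\lceil LR/\rho\rceil+1$ draws, and put $\bar s=\hat s+\sqrt{2R\rho}$. Return the average of $\lceil2L(\bar s^2/\rho^2+R/\rho)\rceil$ further draws.

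**Lemma 1.** *With probability at least $1-4e^{-L}$, $\mathrm{Mean}(\xi,\rho)$ has error at most $\rho$ and uses at most $CL(\operatorname{Var}\xi/\rho^2+R/\rho)$ draws.*

**A sum of squares.** Write $d_i=y_i-c$. For any vector $p$,
$$\sum_id_i^2=2\sum_ip_id_i-\sum_ip_i^2+\sum_i(d_i-p_i)^2.\tag{4}$$
We let $p$ record the offsets that are clearly nonzero. The first sum on the right is then estimated by importance sampling. The last is estimated by probing a few arms deeply.

Let $\ell=\lceil20\log n\rceil$ and $m_0=\lceil\ell L(1+\eta^{-1/2})\rceil$. Let $K$ be a large absolute constant.

---

**Algorithm 2: $\mathrm{Squares}(c,\eta)$**

Make the following attempt for $m=m_0,2m_0,4m_0,\dots$ until one returns.

1. *Allocate.* Pull each arm $m$ times, obtaining its sample mean $\tilde y_i$, variance $\tilde v_i$ and median $\tilde x_i$. Put $\beta_i=\tilde v_i+|\tilde y_i-c|+\ell/m$ and $\beta=\sum_i\beta_i$. Give up if $\ell L\beta>nm\eta$. Otherwise set $M_i=\lceil m+nm\beta_i/\beta\rceil$.

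2. *Threshold.* Pull each arm $M_i$ times, obtaining its sample mean $\hat y_i$ and standard deviation $\hat s_i$. Set
$$\rho_i=2\hat s_i\sqrt{\ell/M_i}+4\ell/M_i,$$
$$p_i=(\hat y_i-c)\mathbf 1\{|\hat y_i-c|>2\rho_i\},\qquad \check s_i=\hat s_i\mathbf 1\{\hat s_i\ge4\sqrt{\ell/M_i}\}.$$

3. *Linear part.* If $p=0$, set $\Lambda=0$. Otherwise put
$$\hat a=\sum_i|p_i|\check s_i,\qquad q_i=\frac{|p_i|}{2\|p\|_1}+\frac{|p_i|\check s_i}{2\hat a},$$
using $q_i=|p_i|/\|p\|_1$ if $\hat a=0$. Let $\xi=p_i(x-\tilde x_i)/q_i$, where $i\sim q$ and $x$ is a reward of arm $i$, so that $|\xi|\le2\|p\|_1$. Set $\Lambda=\mathrm{Mean}(\xi,\eta)+\sum_ip_i(\tilde x_i-c)$. Give up if this call needs more than $\ell nm$ draws.

4. *Residual.* Probe each arm as described below, obtaining $R_i$. Give up if $\sum_i\rho_i^2R_i>K\eta^2/L$. Otherwise return $2\Lambda-\sum_ip_i^2+\sum_iR_i$.

---

**Probing an arm.** Let $J_i$ be the largest integer $j\ge0$ with $4^jM_i\le nm/L$, or $0$ if there is none. A *level-$j$ reading* is the average of $4^jM_i$ rewards of arm $i$, minus $c+p_i$. Starting from $j=0$, take a reading $U_j$.

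- If $|U_j|>2^{1-j}\rho_i$, take two more level-$j$ readings $U_j',U_j''$. Output $4^jU_j'U_j''$, clipped to $[0,49\rho_i^2]$.
- Otherwise, if $j<J_i$, move to level $j+1$ with probability $1/4$. In all remaining cases output $0$.

**Lemma 2.** *Let $|c|\le5$ and $b=\sum_i(v_i+|d_i|)$. With probability at least $1-C\log(n+1/\eta)e^{-L}$, both of the following hold.*

*(i) $\mathrm{Squares}(c,\eta)$ returns a value within $C_1\eta$ of $\sum_id_i^2$.*

*(ii) Let $\gamma\ge1$, let $E$ be any set with $\sum_{i\in E}d_i^2\le\gamma\eta$, and put $a=\sum_{i\notin E}|d_i|s_i$. The number of pulls is at most a constant depending only on $\gamma$ times*
$$\frac{a^2L}{\eta^2}+\ell^2L\Big(n+\frac n{\sqrt\eta}+\frac b\eta\Big)+\ell^2\Big(\frac{na^2b^2L^2}{\eta^4}\Big)^{1/3}+\ell^{5/2}\frac{n(nL)^{1/4}}{\sqrt\eta}.$$

The set $E$ will absorb the difference between $c$ and $c_*$.

## 5 Lower Bounds

In this section $\delta\le1/100$ and $L_0=\log(1/\delta)$. The *median cost* of an algorithm on an instance is the least integer $t$ with $\mathbb P(T\le t)\ge1/2$. A lower bound on $t$ also applies to $2\,\mathbb ET$ and to any guarantee that holds with probability $1-\delta$.

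### 5.1 Individual Instances

**Theorem 3.** *Let $n\ge64\kappa^2$. The median cost $t$ of every $\delta$-correct algorithm satisfies the following.*

*(i) If the arms are Bernoulli and $\theta\le1/2$, then $t\gtrsim\theta H_2L_0$.*

*(ii) For arbitrary reward distributions with $\theta$ and all $y_i$ in $[1/4,3/4]$, we have $t\gtrsim HL_0$. If also $X\ge64Y$, then $t\gtrsim XL_0$.*

*(iii) Under the range assumption of (ii), if some outlier has gap $\Delta$, then $t\gtrsim(n+H+X+Y+Z)L_0$.*

Part (i) matches Corollary 1. Part (iii) matches every term of (3) except $S$. Moreover,
$$S(L)\lesssim(1+n/L)^{1/3}(X+Y+Z)L.$$
So on the instances of (iii), Algorithm 1 is within a factor $(1+n/L)^{1/3}$ of any competitor, up to logarithms.

### 5.2 The Search Cost

**Theorem 4.** *Fix $k\ge1$, and let all constants depend on $k$. Let $n\ge C$, and choose positive numbers with*
$$C\Delta_0\le\sigma_0\le1,\qquad 1\le B_0\le1/\sigma_0,\qquad \Delta_0/\sqrt n\le A_0^2\le\sigma_0B_0.$$
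*Define $X_0,Y_0,Z_0,S_0$ from these numbers as in Section 3, and put $H_0=nB_0/\sigma_0+1/\Delta_0$. For every $\delta$-correct algorithm there is an instance with*
$$\sigma\asymp\sigma_0,\quad\Delta\asymp\Delta_0,\quad A\lesssim A_0,\quad B\lesssim B_0,\quad H\lesssim H_0$$
*on which the median cost satisfies*
$$t\gtrsim(H_0+X_0+Y_0+Z_0)L_0+S_0(L_0).$$

Thus (3) is minimax optimal on each such class, up to logarithmic factors. By (1), every instance satisfies the constraints on $\sigma,\Delta,A,B$ up to constants, except possibly the lower limit on $A$. The last two rows of the table show that either term of $S$ can dominate the whole bound.

## 6 Conclusion

We replaced the range-based guarantees for $k$-sigma outlier identification by a variance-dependent one, and determined the minimax price of learning where to sample. The factor $\log^3n$ is not optimized. The search cost is shown to be necessary over classes of instances and for fixed $k$, rather than on every instance. The instance-wise bound for $Y+Z$ assumes that a nearest arm is an outlier. Removing these restrictions remains open.

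# Appendices

## A Correctness (Theorem 1)

A call *succeeds* if the conclusion of Lemma 1 or Lemma 2 holds for it. Those lemmas are proved in Appendix B.

**Lemma 3.** *Suppose a round begins with $0\le\bar\theta-\theta\le\varepsilon$ and its calls succeed. Then $u\ge\sigma$, $|c|\le5$ and $0\le F-\theta\le5\varepsilon/8$. After the update, $0\le\bar\theta-\theta\le3\varepsilon/4$.*

*Proof.* Let $x=\bar\theta-\theta$ before the update, and let $g=\mu-\hat\mu\in[\rho,3\rho]$. Then $ku=k\sigma+x+g$. This gives $\max\{\sigma,\rho/k\}\le u\le7/2$ and $|c|\le5$. In particular, Step 2 ends no later than the first $\rho\le\varepsilon/(576k^2)$.

At its end, $g^2\le u\varepsilon/(64k)$. Also $x+g\le ku$ and $x\le\sqrt{ku\varepsilon}$. By (2),
$$F-\theta=\frac{x(x+g)+xg+g^2}{2ku}+\frac{kg^2}{2u}\le\frac\varepsilon2+\frac\varepsilon{16}+\frac\varepsilon{128}+\frac\varepsilon{128}\le\frac{5\varepsilon}8.$$
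The choice of $\eta$ makes the error in estimating $F$ at most $\varepsilon/16$. Hence the new $\bar\theta$ lies in $[F,F+\varepsilon/8]$. ∎

The hypothesis holds in round 1, so it persists as long as calls succeed. In that case Step 2 of round $r$ makes $O(r+\log n)$ calls. It ends with $\rho\ge\varepsilon/(1152k^2)$ and $\eta\gtrsim n\rho^2$, so $\log(n+1/\eta)\lesssim r+\log n$.

The first failure therefore occurs in round $r$ with probability at most $Cnre^{-L_r}$. This is at most $\delta/(2r^2)$ when $C_0$ is large. So the event $\mathcal E$ that all calls succeed has probability at least $1-\delta$.

On $\mathcal E$, an arm classified as an outlier has $y_i>\bar\theta\ge\theta$. An arm classified as normal has $y_i<\bar\theta-\varepsilon\le\theta$. This proves Theorem 1. ∎

## B Confidence Intervals of Bounded Reward Distributions (Lemmas 1 and 2)

We use two standard inequalities, each valid with probability at least $1-2e^{-x}$.

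- **Bernstein.** A sum of independent variables, each in an interval of length $R$, with total variance $V$, is within $\sqrt{2Vx}+Rx/3$ of its mean.
- **Maurer and Pontil [13, Theorem 10].** The sample standard deviation of $N\ge2$ i.i.d. variables in $[0,1]$ is within $\sqrt{2x/(N-1)}$ of the true one.

So a batch of $N\ge2$ rewards satisfies, with probability at least $1-4e^{-x}$,
$$|\hat y-y|\le s\sqrt{2x/N}+x/N,\qquad|\hat s-s|\le2\sqrt{x/N}.\tag{5}$$

**Proof of Lemma 1.** Let $s^2=\operatorname{Var}\xi$. The second inequality gives $s\le\bar s\le s+2\sqrt{2R\rho}$, which bounds the number of draws. Given this event, Bernstein's inequality bounds the error by $\rho$. ∎

For Lemma 2 we analyze one attempt. Each event imposed below fails with conditional probability $O(e^{-L})$.

### B.1 The first two steps

For a batch in Step 1 or Step 2, let $W$ be the least $x\ge0$ for which (5) holds. Since $\mathbb P(W>x)\le4e^{-x}$,
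$$\mathbb E\exp\big(\tfrac12W\mathbf 1\{W>\ell\}\big)\le1+8e^{-\ell/2}\le1+1/n.$$
Within a step, the batches are conditionally independent. By Markov's inequality, the sum of $W\mathbf 1\{W>\ell\}$ over that step is at most $4L$, except with probability $e^{-L}$.

Let $x_i$ be the maximum of $\ell$ and the values of $W$ for arm $i$. Call the arm *regular* if $x_i=\ell$, and let $I$ be the set of other arms. We may assume
$$\sum_{i\in I}x_i\le8L,\qquad|I|\le L,\qquad x_i\le\ell L,\qquad x_i/m\le\sqrt\eta.\tag{6}$$
By Chebyshev's and Hoeffding's inequalities, $|\tilde x_i-y_i|>2s_i$ has probability at most $e^{-m/8}\le e^{-L}/n$. We assume it happens for no arm.

Put $b_i=v_i+|d_i|$ and $b'=b+n\sqrt\eta$. From (5),
$$\beta_i\lesssim b_i+x_i/m,\qquad b_i\lesssim\beta_i+x_i/m.$$
Hence $b_i\lesssim\beta_i$ for regular arms, and
$$\beta\lesssim b+(n\ell+L)/m,\qquad\beta\lesssim b'.\tag{7}$$

Suppose Step 1 does not give up. Then $\sum_iM_i\le3nm$, and
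$$M_i\ge\ell L(\sqrt\eta+\beta_i)/\eta\gtrsim\ell L(\sqrt\eta+b_i)/\eta.\tag{8}$$
Let $r_i=|\hat y_i-y_i|$ and $e_i=d_i-p_i$. For every arm, (5), (6) and (8) give
$$r_i^2\lesssim\frac{\eta x_i}{\ell L},\qquad\rho_i^2\lesssim\frac\eta L.\tag{9}$$
Also $|p_i|\le|d_i|+r_i$ and $|e_i|\le r_i+2\rho_i$. Therefore
$$\sum_{i\in I}(r_i^2+\rho_i^2+e_i^2)\lesssim\eta.\tag{10}$$

For a regular arm, (5) gives $r_i\le s_i\sqrt{2\ell/M_i}+\ell/M_i\le\rho_i$. Thus $p_i\ne0$ implies $|d_i|>\rho_i$, and
$$|p_i|\le2|d_i|,\qquad|e_i|\le\min\{3\rho_i,|d_i|\},\qquad\rho_i^2\lesssim\frac{\ell v_i}{M_i}+\frac{\ell^2}{M_i^2}.\tag{11}$$

### B.2 The probes

From now on, expectations are conditional on Steps 1 and 2.

**Lemma 4.** *For a regular arm, $|\mathbb ER_i-e_i^2|\lesssim\rho_i^2(4^{-J_i}+1/n)$.*

*Proof.* Drop the index $i$. Imagine that all three readings are drawn in advance at every level $j\le J$. Each has mean $e$. Let $\tau$ be the first level with $|U_j|>2^{1-j}\rho$, or $\infty$ if there is none. Put $V=U_\tau'U_\tau''$ if $\tau<\infty$, and $V=0$ otherwise.

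Given the readings and $\tau<\infty$, the probe reaches level $\tau$ with probability $4^{-\tau}$. So $\mathbb ER$ is the expectation of $V$ clipped to $[0,49\rho^24^{-\tau}]$. Since $\tau$ depends only on the unprimed readings,
$$\mathbb EV=e^2\,\mathbb P(\tau<\infty),\qquad\mathbb EV^2\le(e^2+v/M)^2\le100\rho^4.$$

Let $G$ be the event that every level-$j$ reading is within $2^{-j}\rho$ of $e$, for all $j\le J$. As $J\le\log_4n$, (5) gives $\mathbb P(G^c)\le12(J+1)\exp(-\ell)\le n^{-2}$.

On $G\cap\{\tau=j\}$ we have $2^{-j}\rho<|e|\le6\cdot2^{-j}\rho$. The upper bound follows from the test at level $j-1$, or from (11) if $j=0$. So clipping has no effect on $G$. By Cauchy–Schwarz, $|\mathbb ER-\mathbb EV|\le10\rho^2/n$.

On $G\cap\{\tau=\infty\}$ we have $|e|\le3\cdot2^{-J}\rho$. Hence $e^2\,\mathbb P(\tau=\infty)\le9\rho^2(4^{-J}+n^{-2})$. ∎

By definition, $4^{-J_i}\le4LM_i/(nm)$, so $\sum_i4^{-J_i}\le12L$. Combining Lemma 4 with (9), (10) and $R_i\le49\rho_i^2$ gives
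$$\sum_i|\mathbb ER_i-e_i^2|\lesssim\eta.\tag{12}$$

Let $\Gamma=\sum_i\rho_i^2\,\mathbb ER_i$. The $R_i$ are independent and nonnegative. They satisfy $R_i\lesssim\eta/L$, $\rho_i^2R_i\lesssim\eta^2/L^2$ and $\sum_i\operatorname{Var}R_i\le49\Gamma$. By Bernstein's inequality we may assume
$$\Big|\sum_i\rho_i^2R_i-\Gamma\Big|\le\frac\Gamma2+\frac{C\eta^2}L,\qquad\Big|\sum_i(R_i-\mathbb ER_i)\Big|\lesssim\sqrt{L\Gamma}+\eta.\tag{13}$$
We also assume that the call in Step 3 would succeed if run without its cap.

**Accuracy.** If the attempt returns, the first inequality in (13) gives $\Gamma\lesssim(K+1)\eta^2/L$. By (12) and the second inequality, $\sum_iR_i$ is within $O(\sqrt{K+1}\,\eta)$ of $\sum_ie_i^2$. Also $|\Lambda-\sum_ip_id_i|\le\eta$. By (4), the error is at most $C_1\eta$, where $C_1$ depends only on $K$.

**Choice of $K$.** Let $\Gamma'=\sum_{i\notin I}\rho_i^2e_i^2$. By (9), (10) and (12), $\Gamma\le\Gamma'+C\eta^2/L$. Using (13), fix the absolute constant $K$ so that Step 4 does not give up when $\Gamma'\le\eta^2/L$.

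**Cost of an attempt.** Steps 1–3 and the level-0 readings use $O(\ell nm)$ pulls. The deeper readings of arm $i$ use at most $4nm/L$ pulls, and at most $3J_iM_i$ in expectation. By Bernstein's inequality, we may assume that the whole attempt uses $O(\ell nm)$ pulls.

### B.3 When an attempt returns

In this subsection constants may depend on $\gamma$. Define
$$m_*=\frac{a^2L}{\ell n\eta^2}+\ell L\Big(1+\frac{b'}{n\eta}\Big)+\ell\Big(\frac{abL}{n\eta^2}\Big)^{2/3}+\frac{\ell^{3/2}(nL)^{1/4}}{\sqrt\eta}.$$
We show that no step gives up when $m\ge Cm_*$. For Step 1 this follows from (7).

**Step 3.** By (10) and (11), $\|p\|_1\lesssim b+\sqrt{n\eta}\le b'$. By Cauchy–Schwarz, $\sum_i|d_i|s_i\le a+\sqrt{\gamma\eta b}$.

Regular arms have $\check s_i\le2s_i$. The arms in $I$ contribute to $\hat a$ at most
$$\sum_I(|d_i|+r_i)\Big(s_i+2\sqrt{\frac{x_i}{M_i}}\Big)\lesssim\sum_I|d_i|s_i+\Big(b\sum_I\frac{|d_i|x_i}{M_i}\Big)^{1/2}+\Big(\sum_Ir_i^2\Big)^{1/2}\Big(b+\sum_I\frac{x_i}{M_i}\Big)^{1/2}.$$
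With (6), (8) and (10), this shows $\hat a^2\lesssim a^2+\eta b'$.

The bound on the medians gives $\mathbb E\xi^2\le5\sum p_i^2v_i/q_i$, summed over arms with $p_is_i\ne0$. Those with $\check s_i\ge s_i/2$ contribute at most $8\hat a^2$ to the sum.

Every other arm has $s_i\le6\sqrt{x_i/M_i}$ by (5), and contributes at most $2\|p\|_1|p_i|v_i$. We split these arms into three groups.

- For regular arms outside $E$, $\sum|p_i|v_i\lesssim a\sqrt{\ell/m}$.
- For regular arms in $E$, $v_i\le9\rho_i\le9|d_i|$. So $\sum|p_i|v_i\lesssim\sum_Ed_i^2\lesssim\eta$.
- For arms in $I$, (6), (8) and (9) give $\sum|p_i|v_i\lesssim\sum_I(|d_i|+\sqrt\eta)x_i/M_i\lesssim\eta$.

Since $a\sqrt{n\eta\ell/m}\le a^2+n\eta^{3/2}$, we obtain
$$\mathbb E\xi^2\lesssim a^2+\eta b'+ab\sqrt{\ell/m}.$$
For $m\ge m_*$, Lemma 1 now bounds the number of draws by $O(\ell nm_*)$. So the cap is respected when $m\ge Cm_*$.

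**Step 4.** Let $m\ge m_*$. Regular arms have $v_i/M_i\lesssim\beta/(nm)$. By (7) and (11), they satisfy $\rho_i^2\lesssim(m_*/m)\eta/L$. Hence those in $E$ contribute $O((m_*/m)\eta^2/L)$ to $\Gamma'$.

Consider a regular arm outside $E$. If $v_i\le\ell/M_i$, then $\rho_i^2e_i^2\lesssim\ell^4/m^4$. Otherwise
$$\rho_i^2e_i^2\le3\rho_i^3|d_i|\lesssim|d_i|s_i\,(\ell/m)^{3/2}\beta/n.$$
By (7), these arms contribute at most a constant times
$$\frac{n\ell^4}{m^4}+\frac{ab}n\Big(\frac\ell m\Big)^{3/2}+a\Big(\frac\ell m\Big)^{5/2}+\frac{a\ell^{3/2}L}{nm^{5/2}}.\tag{14}$$
By the definition of $m_*$, each of
$$\frac{a^2}{\ell nm},\qquad\frac{ab}n\Big(\frac\ell m\Big)^{3/2},\qquad\frac{n\ell^6}{m^4},\qquad\frac{\ell^4L^2}{nm^4}$$
is at most $(m_*/m)\eta^2/L$. This bounds the first two terms of (14). The third term of (14) is the geometric mean of the first and third quantities, and its fourth term is that of the first and fourth. Hence $\Gamma'\le\eta^2/L$ when $m\ge Cm_*$.

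**Proof of Lemma 2.** Take first $E=\emptyset$ and $\gamma=1$. Since $a,b\lesssim n$, the ratio $m_*/m_0$ is bounded by a polynomial in $n$ and $1/\eta$. A union bound over the first $O(\log(n+1/\eta))$ attempts gives the stated probability, and one of these attempts returns. Part (i) was shown in B.2.

The events imposed do not depend on $E$. For any admissible $E$, doubling makes the total cost $O(\ell nm_*)$, which is (ii). ∎

## C Upper Bound of the Algorithm (Theorem 2)

Work on $\mathcal E$. An active arm is classified once $3\varepsilon<\Delta_i$, so arm $i$ is active only in rounds with $\varepsilon\ge\Delta_i/4$. There are $O(\log(e\kappa/\Delta))$ rounds, and $L_r\lesssim L$ in all of them. By Lemma 1 and a geometric sum, Step 4 of Algorithm 1 costs $O(HL)$ in total.

Fix a round. Let $X_\varepsilon,Y_\varepsilon,Z_\varepsilon,S_\varepsilon$ be the quantities of Section 3 with $\varepsilon$ in place of $\Delta$.

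**Step 2.** Since $u\ge\sigma$, the last precision satisfies $\rho\gtrsim\min\{1,\sqrt{\sigma\varepsilon/k}\}$. We have $\operatorname{Var}\xi_0=\bar v+\sigma^2$ and $k\bar v/\sigma\le B$. Moreover,
$$k\sigma=\lambda\sum_i(y_i-\mu)^2\le\lambda\sum_i|y_i-\mu|=\sum_i|w_i-1/n|\le2B.$$
So this step costs $O((1+Y_\varepsilon+Z_\varepsilon)L)$.

**Step 3.** By (2) and Lemma 3,
$$(c-c_*)^2\le2(\mu-\hat\mu)^2+2(u-\sigma)^2\lesssim u\varepsilon/k\lesssim\eta/n.$$
Apply Lemma 2 with $E=\{i:|y_i-c_*|\le|c-c_*|\}$. This set is admissible for an absolute $\gamma$. We have $a\le2A/\lambda$ and $b\lesssim B/\lambda+\sqrt{n\eta}$. Since $\eta\gtrsim\varepsilon/\lambda$,
$$\frac{a^2}{\eta^2}\lesssim X_\varepsilon,\qquad\frac b\eta\lesssim Y_\varepsilon+\frac{Z_\varepsilon}{\sqrt n},\qquad\frac n{\sqrt\eta}\lesssim Z_\varepsilon.$$
Young's inequality gives $\ell^2(X_\varepsilon Z_\varepsilon^2L^2)^{1/3}\le X_\varepsilon+\ell^3Z_\varepsilon L$. So the step costs at most a constant times
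$$X_\varepsilon L+\ell^3\big[(Y_\varepsilon+Z_\varepsilon)L+S_\varepsilon(L)\big]+\ell^2nL.$$

All terms except the last sum geometrically over the rounds. When $\varepsilon\le\lambda$, the last term is absorbed because $n\le Z_\varepsilon$. Only $O(\log n)$ rounds have $\varepsilon>\lambda$, since $\lambda\ge2k/n$. This proves (3). ∎

**Proof of Corollary 1.** Here constants depend on $k$. We have $H_2\ge\Delta^{-2}$, and Jensen's inequality gives $H_2\gtrsim n/\sigma^2$. Put $V=\bar v+\sigma$. By (1), $X\lesssim V/\Delta^2$ and $Y\lesssim V/(\sigma\Delta)$. Hence $n$, $X$ and $Y$ are $O(VH_2)$, and
$$nXY^2\lesssim V^3\frac n{\sigma^2}\frac1{\Delta^4}\lesssim(VH_2)^3,\qquad n^{1/4}Z\asymp\sigma\Big(\frac n{\sigma^2}\Big)^{3/4}\Big(\frac1{\Delta^2}\Big)^{1/4}\lesssim VH_2.$$
This proves the first inequality.

For the second, $v_i\le y_i\le\theta+\Delta_i$ and $V\le\mu+\sigma\le\theta$. An arm with $\Delta_i\le\theta$ contributes at most $3\theta/\Delta_i^2$ to $H$. Any other arm contributes at most $3/\theta$. By Cantelli's inequality, at least half the arms are normal, and these have $\Delta_i\le\theta$. Thus
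$$\frac n\theta\le2\sum_{i:\,\Delta_i\le\theta}\frac\theta{\Delta_i^2},\tag{15}$$
and $H\lesssim\theta H_2$. ∎

## D Lower Bound for Individual Instances (Theorem 3)

Let $\nu_i$ be the reward distributions, and assume the median cost $t$ is finite. Let $n_i$ be the expected number of pulls of arm $i$ among the first $t$, so $\sum_in_i\le t$.

Consider the event that the algorithm returns $\Omega$ within $t$ pulls. It has probability at least $0.49$ under $\nu$, and at most $\delta$ under any $\nu'$ with a different outlier set. We use the chain rule and data processing, as in [14], together with the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ for binary relative entropy. They give
$$\sum_in_i\,\mathrm{KL}(\nu_i,\nu_i')\ge L_0/4.\tag{16}$$

**Lemma 5.** *A distribution on $[0,1]$ with mean $y$ and variance $v$ can be changed to one with mean $y+x$ at KL cost at most*

- *$x^2/v$, if $0<|x|\le v/2$;*
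- *$8|x|$, if $y+x\in[1/8,7/8]$.*

*In particular, under the second condition the cost can be made $O(x^2/(v+|x|))$.*

*Proof.* In the first case, multiply the law of the reward $\xi$ by $1+x(\xi-y)/v$. Then use $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$.

In the second case, for $x>0$, mix with a point mass at $1$ of weight $x/(1-y)$. The cost is at most $\log\frac{1-y}{1-y-x}\le8x$. The case $x<0$ is symmetric. ∎

For any perturbation $e$ of the means,
$$|\theta(y+e)-\theta|\le\frac{\kappa\|e\|_2}{\sqrt n}\le\frac{\|e\|_2}8,\qquad 0\le\theta(y+e)-\theta-\langle w,e\rangle\le\frac\lambda2\|e\|_2^2.\tag{17}$$
The first bound follows from the triangle inequality for $\sigma$ and Cauchy–Schwarz. The others follow from convexity and from (2), applied to $y+e$ with $(\hat\mu,u)=(\mu,\sigma)$.

**The term $H$, and part (i).** Move $y_i$ by $5\Delta_i/4$, across $\theta$. By (17), the threshold moves by less than $\Delta_i/4$, so arm $i$ changes class. In the setting of (ii), Lemma 5 and (16) give $n_i\gtrsim(v_i/\Delta_i^2+1/\Delta_i)L_0$. Hence $t\gtrsim HL_0\ge nL_0$.

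In the setting of (i), make the same move within the Bernoulli family, for arms with $\Delta_i\le\theta$. The new mean lies in $[3\theta/4,5/8]$, so the KL cost is $O(\Delta_i^2/\theta)$. The remaining arms contribute at most $n/\theta$ to $\theta H_2$. Now (15) proves (i).

**The term $X$.** Let $\Delta_j=\Delta$ and $X\ge64Y$. Note that $|w_j|\le1/8$. If $|w_j|s_j\ge A/2$, then $X\le H$ and we are done.

Otherwise, for the arms $i\ne j$ with $w_is_i\ne0$, put
$$n_i'=n_i+\frac{t(|w_i|+\lambda v_i)}B,\qquad W=\sum_i\frac{w_i^2v_i}{n_i'}.$$
Since $\sum_in_i'\le2t$, Cauchy–Schwarz gives $W\ge A^2/(8t)$. Thus $\zeta:=4\Delta/W\le t/(2B)$.

Shift these arms by $e_i=\pm\zeta w_iv_i/n_i'$, with a common sign. Then $|e_i|\le v_i/2$, $\langle w,e\rangle=\pm4\Delta$, and
$$\frac\lambda2\|e\|_2^2\le\frac{\zeta^2WB}{2t}\le\Delta.$$
By (17), one of the two signs changes the class of arm $j$. The left side of (16) is at most $\zeta^2W\le128t/X$. This proves (ii).

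**The terms $Y$ and $Z$.** Now let $j$ be an outlier with gap $\Delta$. To change the answer, it suffices to raise $\theta$ by more than $\Delta$ without moving arm $j$. With $G=\sum_i|w_i|\ge1$ and $\eta=\Delta/\lambda$,
$$Y+Z=\frac G\Delta+\sum_i\Big(\frac{v_i}\eta+\frac1{\sqrt\eta}\Big).\tag{18}$$

For the first term, assume $G/\Delta>64$, since otherwise it is $O(H)$. Let $U=\{i\ne j:n_i\le2t|w_i|/G\}$. Its weight $G_U=\sum_U|w_i|$ is at least $G-G/8-G/2=3G/8$. Shift each arm in $U$ by $2\Delta/G_U\le1/12$ in the direction of $w_i$. The threshold rises by at least $2\Delta$, and the left side of (16) is at most $32t\Delta/G$. So $t\gtrsim L_0G/\Delta$.

For the sum, assume $\sqrt\eta\le1/48$, since otherwise it is $O(n)$. Arm $j$ contributes at most $H$, because $1/\eta\le k\kappa/(n\Delta^2)\le1/\Delta^2$. For $i\ne j$, put $z_i=(y_i-\mu)/\sigma$ and $x=6\sqrt\eta\le1/8$. We claim that one of the shifts $y_i\pm x$ raises $\theta$ by more than $\Delta$. Recall that $\Delta\le\sqrt2k\sigma$.

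- If $z_i^2>n/4$, then $|w_i|\ge k/(4\sqrt n)$. So $w_i^2x^2\ge\frac94k\sigma\Delta>\Delta^2$, and (17) applies.
- If $z_i^2\le n/4$, the two new values of $\sigma^2$ are $(\sigma\pm xz_i/n)^2+x^2(n-1-z_i^2)/n^2$. By convexity, the two thresholds average at least $\mu+k\sqrt{\sigma^2+x^2/(2n)}$. This exceeds $\theta+\Delta$, since $x^2/(2n)=18\sigma\Delta/k$.

Lemma 5 and (16) now give $n_i\gtrsim(v_i/\eta+1/\sqrt\eta)L_0$. By (18), $t\gtrsim(Y+Z)L_0$. Finally, either $X<64Y$ or (ii) applies to $X$. This proves (iii). ∎

## E Lower Bound on the Search Cost (Theorem 4)

Constants in this appendix depend on $k$.

### E.1 A family of instances

Let $h=\sigma_0/8$, and call $y_i-1/2$ the *offset* of arm $i$. Fix a small constant $f>0$ and a number $0<\Delta'\le h/10$. The arms are:

- a *pool* of $n'=\lfloor fn\rfloor$ arms with prescribed offsets in $[0,h/4]$;
- one *test arm* with offset $h+\Delta'$;
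- $3N$ *anchors* with offset $\alpha_1h$ and $N$ anchors with offset $\alpha_2h$, where $N=\lfloor n/(3\kappa^2)\rfloor$;
- all remaining arms, with offset $0$.

Rewards are deterministic unless stated otherwise.

We choose $\alpha_1,\alpha_2$ so that the offsets have mean $h/\kappa^2$ and mean square $h^2/\kappa^2$. This requires $(3\alpha_1+\alpha_2,\,3\alpha_1^2+\alpha_2^2)$ to equal a given point within $O(f+1/n)$ of $(3,3)$. The map takes the value $(3,3)$ at $(1/2,3/2)$, where its Jacobian is nonsingular. So for small $f$ and large $n$ there is a solution within $1/10$ of $(1/2,3/2)$.

The resulting instance has
$$\sigma=kh/\kappa^2,\qquad c_*=1/2,\qquad\theta=1/2+h.$$
All means lie in $[1/4,3/4]$. The test arm is an outlier with gap $\Delta'$, and all other gaps lie in $[0.4h,h]$.

### E.2 Hiding one type of arm among another

Let $P_0,P_1$ be reward distributions, one with offset $0$ and the other with offset $D\in(0,h/4]$. Put $\omega=1$ if $P_1$ has offset $D$, and $\omega=-1$ otherwise. Take an integer $m$ with $2^{16}L_0\le m\le n'/4$, and set
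$$r=64\sqrt{mL_0}\le m/4,\qquad\lambda=\frac{\kappa^2}{nh},\qquad\Delta'=\frac{\lambda D^2r}{10}.$$
Assume $\Delta'\le h/10$. Build the instance above with $m$ pool arms of type $P_1$ and the rest of type $P_0$.

Now keep the arms outside the pool fixed, and allow any $m+q$ pool arms to have type $P_1$. The mean offset changes by $\omega qD/n$, and the mean square by $\omega qD^2/n$. So $\mu$, $\sigma$ and $c_*$ each move by $O(|q|D/n)$. Apply (2) with the original $(\mu,\sigma)$ as $(\hat\mu,u)$. Since $|q|\le fn$ and $f$ is small, the new threshold $\theta'$ satisfies
$$\Big|\theta'-\theta-\frac{\omega\lambda qD^2}2\Big|\le\frac{C\lambda q^2D^2}n\le\frac{\lambda|q|D^2}4.$$

Call the instance *typical* if $|q|\le r/16$. Then $|\theta'-\theta|\le\Delta'/2$, so the test arm is an outlier. Also $\Delta\asymp\Delta'$, $\sigma\asymp\sigma_0$ and $|c_*-1/2|\lesssim rD/n$. If instead $\omega q\ge r/2$, then $\theta'>\theta+\Delta'$ and the test arm is normal.

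**Lemma 6.** *Every $\delta$-correct algorithm has median cost $\gtrsim n/\mathrm{KL}(P_0,P_1)$ on some typical instance.*

*Proof.* Let $t$ be the largest median cost over the typical instances, and assume it is finite. Give each pool arm type $P_1$ independently, with probability $p=m/n'$ under $\mathbb P$ and $p'=(m+\omega r)/n'$ under $\mathbb P'$.

By Chebyshev's inequality, the instance is typical with $\mathbb P$-probability at least $0.98$. By Chernoff's bound, $\mathbb P'(\omega q<r/2)\le e^{-r^2/(15m)}\le\delta$. So the algorithm returns a set containing the test arm within $t$ pulls with probability at least $0.48$ under $\mathbb P$, and at most $2\delta$ under $\mathbb P'$. The relative entropy $\mathcal K$ of the first $t$ pulls under $\mathbb P$ with respect to $\mathbb P'$, including the algorithm's randomness, is therefore at least $L_0/5$.

Let $\pi_i$ be the $\mathbb P$-posterior probability that pool arm $i$ has type $P_1$. Both priors are products, and the sampling rule cancels from the likelihood ratio. So the likelihood ratio of $\mathbb P'$ to $\mathbb P$ is
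$$\prod_i\big(1+\alpha(\pi_i-p)\big),\qquad\alpha=\frac{p'-p}{p(1-p)},\qquad|\alpha|\le\frac{4r}{3m}\le\frac13.$$
Since $\mathbb E\pi_i=p$,
$$\mathcal K\le\alpha^2\sum_i\mathbb E(\pi_i-p)^2\le\alpha^2\sum_i\mathbb E|\pi_i-p|=2\alpha^2p(1-p)\sum_i\mathrm{TV}_i.$$
Here $\mathrm{TV}_i$ is the total variation distance between the laws of the observations given the two types of arm $i$.

Let $N_i$ count the pulls of arm $i$ among the first $t$. Pinsker's inequality, convexity of relative entropy over the other arms' types, and the chain rule give
$$\mathrm{TV}_i^2\le\tfrac12\,\mathbb E[N_i\mid i\text{ has type }P_0]\,\mathrm{KL}(P_0,P_1)\le\mathbb E[N_i]\,\mathrm{KL}(P_0,P_1).$$
By Cauchy–Schwarz and $\sum_iN_i\le t$,
$$\frac{L_0}5\le\mathcal K\lesssim\frac{r^2}m\sqrt{\frac{t\,\mathrm{KL}(P_0,P_1)}{n'}}.$$
Since $r^2/m=4096L_0$, the lemma follows. ∎

### E.3 Proof of Theorem 4

Let $\Phi=(H_0+X_0+Y_0+Z_0)L_0$. Write $S_0(L_0)=S_1+S_2$, where
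$$S_1=(nX_0Y_0^2L_0^2)^{1/3},\qquad S_2=(nL_0)^{1/4}Z_0.$$
Let $M$ be a large constant, chosen after $f$. In each case below $\Delta'\asymp\Delta_0$, so the assumption $C\Delta_0\le\sigma_0$ ensures $\Delta'\le h/10$.

**Case 1: $S_1,S_2\le M\Phi$.** Use E.1 with $\Delta'=\Delta_0$ and all pool offsets zero. Give the pool arms variance $\sigma_0B_0/16$ and the anchors variance $A_0^2/16$, using symmetric two-point distributions. The pool arms have $w_i=0$, and the anchors have $w_i\asymp1/n$. So $A\asymp A_0$, $B\asymp B_0$ and $H\asymp H_0$. Theorem 3(iii) gives $t\gtrsim\Phi$, which suffices.

**Case 2: $S_1\ge\max\{M\Phi,S_2\}$.** Set
$$v=\frac{\sigma_0B_0}{16},\qquad D^2=\frac{nv}{S_1},\qquad m=\Big\lceil\frac{S_1^2}{Y_0^2L_0}\Big\rceil=\Big\lceil\frac{nX_0L_0}{S_1}\Big\rceil.$$
Then $M^2L_0\le m\le n/M+1$, $D^2\le\sigma_0^2/(16M)$ and $D^2/v\le1/M$. So $m$ and $D$ are admissible.

Let $P_0$ be uniform on $\{\frac12\pm\sqrt v\}$. Let $P_1$ have the same support and offset $D$. Then
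$$\mathrm{KL}(P_0,P_1)=-\tfrac12\log(1-n/S_1)\le n/S_1.$$
Lemma 6 gives a typical instance with $t\gtrsim S_1$.

On this instance $r\asymp S_1/Y_0$, so $\Delta'\asymp D^2r/(n\sigma_0)\asymp\Delta_0$. Only pool arms are noisy, and their variances are at most $v$. Hence $B\lesssim B_0$, $H\lesssim H_0$ and $A\lesssim(m+r)D\sqrt v/(n\sigma_0)$. Multiplying the two expressions for $m$ gives $m^2\asymp nS_1X_0/Y_0^2$. Thus
$$A^2\lesssim\frac{m^2B_0^2}{nS_1}\asymp A_0^2.$$

**Case 3: $S_2\ge\max\{M\Phi,S_1\}$.** Since $\Phi\ge Z_0L_0$, we have $n\ge M^4L_0^3$. So $m=\lfloor n'/4\rfloor$ is admissible. Set $D=n/S_2$. Then
$$D\le\frac{\sigma_0}{ML_0},\qquad D^2\asymp\sigma_0\Delta_0\sqrt{n/L_0}.$$

Let $P_0$ be the point mass at $\frac12+D$. Let $P_1$ put mass $1/(1+2D)$ at that point and the rest at $0$. Then $P_1$ has offset $0$ and variance $D/2$, and $\mathrm{KL}(P_0,P_1)\le2D$. Lemma 6 gives a typical instance with $t\gtrsim S_2$.

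On this instance $r\asymp\sqrt{nL_0}$, so $\Delta'\asymp\Delta_0$. Also $B\lesssim1$ and $H\lesssim H_0$. Only arms of type $P_1$ are noisy, and their means are within $O(rD/n)$ of $c_*$. Therefore
$$A^2\lesssim\frac{D^3r^2}{n^2\sigma_0^2}\asymp\frac{\Delta_0D}{\sigma_0}\sqrt{\frac{L_0}n}\lesssim\frac{\Delta_0}{\sqrt n}\le A_0^2.$$
The three cases are exhaustive, which proves the theorem. ∎
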